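\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title{\bf Control of the Complex Ginzburg-Landau Equation with a Space and Time Dependent Coefficient from Sets of Positive Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linearized complex Ginzburg-Landau equation $u_t=a\Delta u+q(x,t)u$, $\Re a>0$, can be controlled from every open set. We ask whether a fixed set of positive measure is enough, as it is for the heat equation. Put $K=|a|/\Re a$. If $K$ exceeds a constant depending only on the dimension $n$, we construct a smooth, time-periodic, complex $q$ for which the system is neither approximately controllable nor stabilizable from a compact set of nearly full measure. This set can lie in the interior if $n\ge3$, and on a flat part of the boundary if $n\ge2$. For $n\le2$, every fixed interior set of positive measure gives approximate controllability, for all $a$ and all bounded $q$. Finally, for $n\ge2$ strong unique continuation fails for every non-real $a$: with a suitable bounded $q$, a nontrivial solution can be $O(\exp(-|x|^{-\beta}))$ uniformly in time if $0<\beta<K-1$, and this is impossible if $\beta>K-1$.
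\end{abstract}

\section{Introduction}
We study the linearized complex Ginzburg-Landau equation (LCGLE)
\begin{equation}\label{lcgle}
u_t=a\Delta u+q(x,t)u\qquad\text{in }\Omega\times(0,\infty),
\end{equation}
where $\Omega\subset\R^n$ is a bounded connected open set with smooth boundary, $\Re a>0$, and $q$ is a bounded complex function. The control input $f$ acts on a fixed measurable set $E$. In the \emph{boundary problem}, $E\subset\pa\Omega$ and $u=1_Ef$ on $\pa\Omega$. In the \emph{interior problem}, $E\subset\Omega$, $u=0$ on $\pa\Omega$, and $1_Ef$ is added to the right side of (\ref{lcgle}). The equation governs small amplitudes in pattern formation and vortex shedding. We measure its dispersion by
\[
K=|a|/\Re a=\sqrt{1+\kappa^2},\qquad \kappa=\Im a/\Re a .
\]

In one dimension, boundary feedback laws were obtained by Aamo, Smyshlyaev and Krstic \cite{ask} for $q=q(x)$, and by Jia \cite{jia} for $q(x,t)$ analytic in $t$. Null controllability from open sets, in any dimension, is due to Fu \cite{fu} and to Rosier and Zhang \cite{rz}. For the heat equation, Apraiz, Escauriaza, Wang and Zhang \cite{aewz} replaced open sets by interior and boundary sets of positive measure. This was extended to analytic coefficients in \cite{emz}. For real $a$ and merely bounded $q$, such sets are reached through strong unique continuation \cite{poon,ef}. For complex $a$, the closest results known to us are the quantitative unique continuation of Duan, Liu and Zhang \cite{dlz}, and the theorem of Xiao and Zhang \cite{xz} on control of the cubic equation from measurable sets.

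These results suggest that the two features combined in \cite{jia}, a complex $a$ and a coefficient depending on both $x$ and $t$, cause only technical difficulties. We show that together they can destroy controllability.
\begin{itemize}
\item If $K\ge K_0(n)$, there are a smooth time-periodic $q$ and a compact $E$ of nearly full measure such that some initial states grow exponentially under every control. This holds for the interior problem if $n\ge3$, and for the boundary problem on a flat part of $\pa\Omega$ if $n\ge2$ (Theorem \ref{thm:control}).
\item If $n\le2$, the interior problem is approximately controllable whenever $|E|>0$, for all $a$ and all bounded $q$ (Theorem \ref{thm:plane}). So the restriction $n\ge3$ is sharp.
\item If $n\ge2$, the critical exponent for vanishing like $\exp(-|x|^{-\beta})$, uniformly in time, is $\beta=K-1$ (Theorem \ref{thm:order}).
\end{itemize}

The counterexample is built by first prescribing the approximate logarithm of the solution, which we call a weight. The weight comes from alternating laminates, as in convex integration \cite{ms}, with radial wells like those of Armstrong, Silvestre and Smart \cite{ass} for Pucci inequalities. Turning it into a solution belongs to the tradition of Pli\'s, Cohen and H\"ormander \cite{hor}. The nearest example is Alinhac's \cite{ali}, in which solutions of equations with complex characteristics are flat on a submanifold of codimension two. Our treatment of the zeros uses a small Poincar\'e constant, an idea taken from \cite{lmnn}. The planar theorem is a Carleman form of the Aleksandrov--Bakelman--Pucci argument, with the cusp $-|x|^{1/2}$ of Imbert and Silvestre \cite{is}.

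Section \ref{sec2} contains the counterexample. The weights are constructed in subsection \ref{ss21} and converted into solutions in subsection \ref{ss22}, and subsection \ref{ss23} treats the controlled system. Section \ref{sec3} proves the two unique continuation theorems.

\section{Boundary and Interior Control Problems}\label{sec2}
Let $n\ge2$ and $P=\pa_t-a\Delta$. The dot product on $\C^n$ is bilinear. For a real symmetric matrix $A$, we write $|A|$ for the operator norm and $A[\zeta]=A\zeta\cdot\bar\zeta$. For $p\in\R^n$ put
\begin{align*}
\M(p,A)&=\max\{A[\zeta]:\ |\zeta|=1,\ \Re(a\,\zeta\cdot\zeta)=0,\ p\in\R\,\Re\zeta\},\\
\M_0(A)&=\frac{K\lmax(A)+\lmin(A)}{K+1}.
\end{align*}
The condition $\Re(a\,\zeta\cdot\zeta)=0$ says that $e^{\zeta\cdot x+i\omega t}$ solves $Pu=0$ for some real $\omega$. For $\zeta=p+i\xi$ it reads
\begin{equation}\label{sphere}
|\xi+\kappa p|=K|p| .
\end{equation}

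\begin{lemma}\label{lm:alg}
(i) $\M_0(A)\le\M(p,A)\le\lmax(A)$.

(ii) If $p\ne0$, then $\M(p',A')\ge\M(p,A)-|A'-A|-4|A||p'-p|/|p|$.

(iii) If $n\ge3$, then for each $(p,A)$ there is a real unit vector $e$ such that $\M(p,A+t\,e\otimes e)\ge\M(p,A)$ for all $t\in\R$.
\end{lemma}
\begin{proof}
(i) The upper bound is clear. For the lower bound we may assume $p\neq0$. Write $p=p_1e+p_2e'$, with $e,e'$ orthonormal and $Ae=\lmax e$. Let $\zeta_2$ be the real multiple of $e^{-i\arg(a)/2}$ with real part $p_2$. The vector $\zeta=(p_1+i\xi_1)e+\zeta_2e'$ satisfies $\Re(a\,\zeta\cdot\zeta)=0$ if
\[
\xi_1^2+2\kappa p_1\xi_1-p_1^2-K|\zeta_2|^2=0 .
\]
One root has $\xi_1^2\ge K|\zeta_2|^2$, and for it $A[\zeta]\ge\M_0(A)|\zeta|^2$.

(ii) The case $p'=0$ is clear. Otherwise apply to a maximizer the rotation that takes $p/|p|$ to $p'/|p'|$. It is within $2|p'-p|/|p|$ of the identity.

(iii) Take $e$ orthogonal to the real and imaginary parts of a maximizer.
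\end{proof}

\begin{defi}
Let $B$ be an open ball centered at $0$, and let $E\subset B$ be compact. A locally Lipschitz function $\Phi:\R^n\setminus E\to\R$ is a \emph{weight} for $E$ if there are constants $C,m,\gamma>0$ and a Lipschitz function $\delta:\R^n\to[0,1]$ as follows. The zero set of $\delta$ is $E$, and off $E$ it is smooth with $|D^j\delta|\le C_j\delta^{1-j}$. On $2B\setminus E$,
\[
|\nabla\Phi|\le C\delta^{-m},\qquad \Phi\le C-\delta^{-\gamma}/C .
\]
For each $x_0\in2B\setminus E$ there are $p,A,\mu$ such that, with $\delta=\delta(x_0)$,
\begin{gather}
\M(p,A)\ge\mu,\qquad |A|\le C\delta^{-\gamma}\mu,\qquad C|p|\ge\delta^{-10\gamma}\sqrt\mu,\label{w1}\\
\delta^{-2-2\gamma}/C\le\mu\le C\delta^{-m},\label{w2}\\
\Phi(x_0+x)\ge\Phi(x_0)+p\cdot x+\tfrac12A[x]\quad\text{for }|x|\le\delta^{-\gamma}/(C\sqrt\mu).\label{w3}
\end{gather}
\end{defi}

We treat two cases together. In the \emph{interior case}, $U_\infty=1$ and $|S|$ is the volume of a set $S$. In the \emph{boundary case}, $U_\infty=x_n$, $|S|$ is the $(n-1)$-dimensional measure of $S\cap\{x_n=0\}$, and $\Phi,\delta$ are required to be even. Parity always refers to $x_n$.

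\subsection{The Existence of the Weights}\label{ss21}
In this subsection the interior case assumes $n\ge3$. Put $\mathcal Fh=\M(\nabla h,D^2h)$ in the interior case and $\mathcal Fh=\M_0(D^2h)$ in the boundary case. Cubes are closed and parallel to the axes. In the interior case every cube is \emph{eligible}; in the boundary case only those centered on $\{x_n=0\}$ are. A smooth real function $h$ is of \emph{type} $(\mu,L)$ on a cube of side $\ell$ if
\[
\mathcal Fh\ge\mu,\qquad |D^2h|\le L\mu,\qquad |D^3h|\le\mu/\ell
\]
on the cube. For large $K$, fix an odd integer $L_0\in[K^2,2K^2]$.

\begin{lemma}\label{lm:step}
There are $K_0,C_0,c_0>0$, depending only on $n$, with the following property. Let $K\ge K_0$, let $L\ge L_0$ be an odd integer, and let $h$ be of type $(\mu,L)$ on an eligible cube $Q$ of side $\ell$. Divide $Q$ into cubes of side $\ell L^{-15}$, its children. Then there is $g\in C_c^\infty(\operatorname{int}Q)$, even in the boundary case, with $g\le0$ and $|\nabla g|\le e^K\mu\ell$, such that $h+g$ can be assigned on each child one of the types
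\[
(\mu/2,L^3)\qquad\text{or}\qquad(\mu',L_0)\ \text{ with }\mu'\ge\mu .
\]
Among the eligible children, a proportion at most $C_0/L$ has the first type, and a proportion at least $c_0$ has the second type with $\mu'\ge e^K\mu$.
\end{lemma}
\begin{proof}
By scaling let $\mu=\ell=1$. Constants depend only on $n$, and $K_0$ is large.

\emph{Step 1.} We find $g_1\le0$, with $|\nabla g_1|\le CL^{-9}$, such that $h_1=h+g_1$ satisfies
\begin{equation}\label{h1}
\mathcal Fh_1\ge\tfrac12,\qquad |D^2h_1|\le CL^2,\qquad |D^3h_1|\le CL^{13}\qquad\text{on }Q .
\end{equation}
Moreover, if $Q$ is divided into cubes of side $L^{-13}$, all but a proportion $C/L$ of the eligible ones will be \emph{balanced}, meaning that on them
\begin{equation}\label{bal}
\lmax(D^2h_1)\ge3L,\qquad |D^2h_1|\le5L .
\end{equation}

Consider the interior case. On a subcube of diameter at most $1/2$, there is a direction $\nu$ with $\pa_\nu^2h\ge1/2$. Hence $\{|\nabla h|\le2/L\}$ has volume at most $C/L$. Divide $Q$ into cubes $Q'$ of side $L^{-5}$, with centers $x'$. Those with $|\nabla h(x')|<1/L$ lie in that set, and on them we put $g_1=0$.

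On any other $Q'$, choose $e$ by Lemma \ref{lm:alg}(iii) for $(\nabla h(x'),D^2h(x'))$, and put $g_1=\chi(x)f(e\cdot x)$. Here $0\le\chi\le1$ is supported inside $Q'$, equals $1$ at distance at least $L^{-6}$ from $\pa Q'$, and has $|D^j\chi|\le CL^{6j}$. The function $f\le0$ has period $L^{-10}$, and $f''=4L$ outside one interval of length $L^{-11}$ in each period. It can be chosen with
\[
|f|\le CL^{-19},\quad |f'|\le CL^{-9},\quad |f''|\le CL^2,\quad |f'''|\le CL^{13}.
\]
For $x\in Q'$, let $p=\nabla h(x')$ and $A=D^2h(x')+\chi(x)f''(e\cdot x)\,e\otimes e$. Then $\M(p,A)\ge1$ and $|A|\le CL^2$, while
\[
|\nabla h_1(x)-p|\le CL^{-3}|p|,\qquad |D^2h_1(x)-A|\le CL^{-3}.
\]
Lemma \ref{lm:alg}(ii) gives (\ref{h1}). Where $\chi\equiv1$ and $f''=4L$, we have $D^2h_1=D^2h+4L\,e\otimes e$, which gives (\ref{bal}). The excluded cubes, layers and slabs have volume at most $C/L$, even after thickening by $\sqrt nL^{-13}$.

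In the boundary case put $g_1=\chi(x_1,\dots,x_{n-1})f(x_n)$. Now $\chi$ cuts off a layer of width $1/L$ in the base of $Q$. The function $f\le0$ is even and supported in $|x_n|\le CL^{-9}$, with
\[
f''=4L\ \text{ for }|x_n|\le L^{-10},\quad -\tfrac14\le f''\le4L,\quad |f'|\le CL^{-9},\quad|f'''|\le CL^{11}.
\]
To obtain it, follow the positive bump of $f''$ on $x_n\ge0$ by a long, shallow negative bump of equal mass. Then $D^2g_1\ge-\frac12I$. Since $\M_0$ is monotone and $\M_0(A+tI)=\M_0(A)+t$, we get (\ref{h1}). Again (\ref{bal}) holds where $\chi\equiv1$ and $f''=4L$.

\emph{Step 2.} Choose a smooth nonincreasing function $\Theta(r)$ as follows. It equals $1$ for $r\ge1/3$. On $[e^{-30},1/3]$ it goes from $20$ to $1$, with $|r\Theta'|\le1$. For $r\le e^{-30}$ it equals $20e^{K\theta(r)}$, where $\theta$ is fixed, $|r\theta'|\le1/5$, and $\theta=1$ for $r\le e^{-40}$. Put
\[
G(x)=-\int_{|x|}^\infty(\Theta(r)-1)r\,dr,\qquad
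D^2G=(\Theta-1)I+r\Theta'\,\frac{x\otimes x}{|x|^2}.
\]
Then $|D^2G|\le K\Theta$, $|D^3G|\le CK^2\Theta$ and $|\Theta'|\le CK\Theta$. We claim that
\[
\M_0(A+D^2G)\ge\Theta/2\qquad\text{if }\lmax(A)\ge3,\ |A|\le5 .
\]
For $r\ge e^{-30}$, use $D^2G\ge(\Theta-2)I$ and $\M_0(A)\ge2$. For $r\le e^{-30}$, the extreme eigenvalues of $A+D^2G$ are at least $\Theta-6$ and $\Theta-6-K\Theta/5$. Hence $\M_0\ge\frac45\Theta-6\ge\Theta/2$.

In each eligible balanced cube, with center $x''$, add $L^{-25}G(L^{13}(x-x''))$ to $h_1$. This defines $h+g$. In such a cube, with $\Theta$ evaluated at $L^{13}|x-x''|$,
\[
\mathcal F(h+g)\ge\tfrac12L\Theta,\quad |D^2(h+g)|\le(K+5)L\Theta,\quad |D^3(h+g)|\le CK^2L^{14}\Theta .
\]
On a child of $Q$ inside this cube, $\Theta$ varies by a factor at most $2$. So the type there is $(\frac12L\min\Theta,L_0)$, and $\Theta=20e^K$ on a fixed proportion of the eligible children. On all other children (\ref{h1}) gives the type $(\frac12,L^3)$.
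\end{proof}

The gain $e^K$ is exponential in $K$, while the change of scale is typically polynomial. This allows the iteration to continue forever on most of the ball.

\begin{lemma}\label{lm:weight}
There is $K_0(n)$ such that, for $K\ge K_0(n)$, every ball $B$ centered at $0$ and every $\eps\in(0,1)$, some compact $E\subset B$ with $|E|\ge(1-\eps)|B|$ has a weight. In the boundary case $E\subset\{x_n=0\}$.
\end{lemma}
\begin{proof}
\emph{Step 1. The iteration.} To a cube of side $\ell$ and type $(\mu,L)$ attach the number
\[
Y=\big(\mu(\ell L^{-15})^{40}\big)^{-\alpha},\qquad\alpha=K^{-1/2}.
\]
A child of type $(\mu',L')$ has $Y'/Y=(\mu/\mu')^\alpha L'^{600\alpha}$. So the mean of $Y'/Y$ over the eligible children is at most
\[
L_0^{600\alpha}\big(1-c_0+e^{-\sqrt K}\big)+2C_0L^{1800\alpha-1}.
\]
After increasing $K_0$, this is at most $1$ for all $L\ge L_0$.

Choose finitely many nonoverlapping eligible cubes in $B$, of equal side at most $1$ and total measure at least $(1-\eps/2)|B|$. On them $h_0=\mu_0|x|^2/2$ has type $(\mu_0,L_0)$. Take $\mu_0$ so large that $Y\le\eps/2$. Call a cube \emph{active} if it is eligible and $Y<1$, and \emph{stopped} otherwise. Obtain $h_{j+1}$ from $h_j$ by applying Lemma \ref{lm:step} to all active cubes of generation $j$.

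The sum of $|Q|Y(Q)$ over the currently active cubes and all eligible cubes stopped so far does not increase. Hence the eligible stopped cubes have total measure at most $\eps|B|/2$. Let $E$ be the set of points lying in an active cube of every generation. It is compact, and $|E|\ge(1-\eps)|B|$. Off $E$ the sequence $h_j$ is locally eventually constant. Its limit $h\le h_0$ is smooth there.

\emph{Step 2. Bounds for $h$.} Put $H=|D^2h|$. A stopped cube of generation $j$, side $\ell$ and type $(\mu,L)$ has an active parent. So $2\mu\ge\ell^{-40}$ and $L\le1/\ell$. Its ancestors have parameters at most $2^j\mu\le\mu/\ell$, and summing their contributions gives $|\nabla h|\le C\mu/\ell$ on the cube. From now on constants may depend on $a$, $B$ and $\eps$. Since $\mu\le H\le L\mu$, on $3B\setminus E$ we have
\begin{equation}\label{hb}
H\ge c,\qquad\M(\nabla h,D^2h)\ge cH^{1-1/40},\qquad|\nabla h|+|D^3h|\le CH^{1+1/40}.
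\end{equation}

At a point of $E$, $|D^2h_j|\to\infty$. At a point of a stopped cube, or of the boundary of an initial cube, $D^2h_j$ is eventually constant. So $E$ meets none of these sets. Each generation is finite, hence points approaching $E$ lie in stopped cubes of generations tending to infinity, and $H\to\infty$.

By (\ref{hb}), the function $H^{-1/40}$, extended by zero on $E$, is therefore Lipschitz. Let $\delta\asymp H^{-1/40}$ be as in the definition of a weight. For example, take a small multiple of the regularized distance \cite[Ch.~VI]{stein} from $(x,0)$ to the graph of $H^{-1/40}$, symmetrized in the boundary case. Then
\begin{equation}\label{hd}
H\asymp\delta^{-40},\qquad\M(\nabla h,D^2h)\ge c\delta H,\qquad|\nabla h|+|D^3h|\le CH/\delta .
\end{equation}

\emph{Step 3. Removal of critical points.} For a small constant $\eta$ put
\[
\Phi=\max_{|e|\le1}\Phi_e,\qquad\Phi_e(x)=h\big(x+\eta\delta(x)^4e\big)-\eta^2/\delta(x).
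\]
Fix $x_0$ and a maximizer $e$, and write $\delta=\delta(x_0)$ and $x_1=x_0+\eta\delta^4e$. Thus $x_1$ maximizes $h$ on the closed ball $B'$ of radius $\eta\delta^4$ about $x_0$.

By (\ref{hd}), $D^2h[\nu]\ge c\delta H$ on $B'$ for all unit $\nu$ within $c\delta$ of a top eigenvector of $D^2h(x_1)$ or its negative. One such $\nu$ has $\nu\cdot e\le-c'\delta|e|$. Then $x_1+t\nu\in B'$ for $t=c'\eta\delta^5$. Taylor's formula and maximality give $0\ge-t|\nabla h(x_1)|+c\delta Ht^2/2$, that is,
\[
|\nabla h(x_1)|\ge c\eta\delta^6H .
\]
With $p=\nabla\Phi_e(x_0)$, the chain rule now gives
\[
|p-\nabla h(x_1)|\le C\eta\delta|\nabla h(x_1)|,\qquad|D^2\Phi_e(x_0)-D^2h(x_1)|\le C\eta\delta H .
\]
Fix $\eta$ small. By Lemma \ref{lm:alg}(ii), $\M(p,D^2\Phi_e(x_0))\ge2\mu$ with $\mu=c\delta^{-39}$. Put $A=D^2\Phi_e(x_0)-\mu I$. Since $|D^3\Phi_e|\le CH/\delta$ near $x_0$, the inequality in (\ref{w3}) holds for $|x|\le c\delta^2$. Also $|p|\ge c\delta^{-34}$ and $|A|\le C\mu/\delta$. So $\Phi$ is a weight with $\gamma=1$ and $m=41$.
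\end{proof}

\subsection{Conversion of a Weight into a Solution}\label{ss22}
Here $n\ge2$ and $K$ are arbitrary, and $\Phi$ is a weight for $E\subset B$. Let $\tau$ be a large parameter and $s(x)=\tau/\delta(x)$. A quantity is \emph{moderate} if it is at most $Cs^C$, and \emph{negligible} if it is at most $Ce^{-s^c}$. The constants do not depend on $x,t,\tau$. For derivatives, $C$ may depend on the order, but $c>0$ may not. We write $x^*$ for the reflection of $x$ in $\{x_n=0\}$.

\begin{lemma}\label{lm:beam}
For large $\tau$ and each $x_0\in\frac32B\setminus E$ there is a smooth function $v=e^{i\omega t}\hat v(x)$, $\omega\in\mathbb Z$, such that all $e^{-\tau\Phi}\pa^\alpha_{x,t}v$ are moderate, all $e^{-\tau\Phi}\pa^\alpha_{x,t}Pv$ are negligible, and
\begin{equation}\label{low}
|\hat v(x_0)|\ge s(x_0)^{-C}|U_\infty(x_0)|e^{\tau\Phi(x_0)} .
\end{equation}
In the interior case $\hat v$ is supported within $\tau^{-1/3}\delta(x_0)$ of $x_0$. In the boundary case it is odd and supported within that distance of $\{x_0,x_0^*\}$.
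\end{lemma}
\begin{proof}
Multiply $p,A,\mu$ in (\ref{w1})--(\ref{w3}) by $\tau$, keeping their names. Put $R=\tau^{1/30}\delta(x_0)^{-\gamma}\ge s^c$. Then $\mu\ge1$, $|A|\le R\mu$ and $|p|\ge R^{10}\sqrt\mu$. The inequality (\ref{w3}) holds for $\tau\Phi$ when $|x|\le R/\sqrt\mu$, and this radius is at most $\tau^{-1/3}\delta(x_0)$. All of $p,A,\mu,R$ are moderate.

\emph{The phase.} Choose $\zeta=p+i\xi$ satisfying (\ref{sphere}) and $A[\zeta]\ge\mu|\zeta|^2$. Moving $\xi$ slightly along the sphere (\ref{sphere}), we arrange that
\begin{equation}\label{nondeg}
\operatorname{dist}(\xi,\R p)\ge c|p|/R,\qquad A[\zeta]\ge\tfrac12\mu|\zeta|^2 .
\end{equation}
Let $A_1=A-(A[\zeta]/|\zeta|^2)I$. Since $A_1[p]+A_1[\xi]=0$, the conditions $A_2p=-A_1\xi$ and $A_2\xi=A_1p$ are compatible with symmetry. By (\ref{nondeg}) they have a real symmetric solution with $|A_2|\le CR^2\mu$. Put $Z=(A_1+iA_2)/\mu$, so that $Z\zeta=0$. Define
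\[
y=\sqrt\mu\,(x-x_0),\qquad S=\zeta\cdot(x-x_0)+\tfrac12Zy\cdot y .
\]
Then
\begin{equation}\label{gauss}
\tau\Phi(x_0)+\Re S\le\tau\Phi(x)-|y|^2/4\qquad\text{for }|y|\le R .
\end{equation}

\emph{The amplitude.} Choose $\omega\in\mathbb Z$ with $|a\,\zeta\cdot\zeta-i\omega|\le1$. For a polynomial $b(y)$,
\[
e^{-S}\Big(\Delta-\frac{i\omega}a\Big)(e^Sb)=2\sqrt\mu\,|\zeta|\Big(\frac{\zeta}{|\zeta|}\cdot\nabla_y+\epsilon\mathcal L\Big)b,\qquad\epsilon=\frac{\sqrt\mu}{2|\zeta|}\le R^{-10},
\]
where
\[
\mathcal L=\Delta_y+2Zy\cdot\nabla_y+Zy\cdot Zy+\operatorname{tr}Z+\mu^{-1}(\zeta\cdot\zeta-i\omega/a).
\]
Take unitary coordinates $z$ on $\C^n$ in which $|\zeta|^{-1}\zeta\cdot\nabla_y=\pa_{z_1}$. Let $\mathcal I$ denote integration in $z_1$ from $0$, and put $\|\sum b_\alpha z^\alpha\|=\sum|b_\alpha|R^{|\alpha|}$. On polynomials of degree at most $4R$, each $\pa_{z_j}$ has norm at most $4$. Hence $\|\mathcal L\|\le CR^6$ and $\|\epsilon\mathcal I\mathcal L\|\le CR^{-3}$. For $b_0\in\{1,z_2,\dots,z_n\}$ set
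\[
b=\sum_{0\le j\le R}(-\epsilon\mathcal I\mathcal L)^jb_0 .
\]
The $j$th term has degree at most $3j+1$, and vanishes at $0$ if $j\ge1$. Thus
\begin{equation}\label{amp}
\|(\pa_{z_1}+\epsilon\mathcal L)b\|\le e^{-R},\qquad|b-b_0|\le CR^{-3}|y|\quad\text{for }|y|\le R .
\end{equation}
Put $v=e^{i\omega t+\tau\Phi(x_0)+S}\,b\,\chi(y/R)$, where $\chi$ is supported in the unit ball and equals $1$ on the ball of radius $1/2$. The upper bounds follow from (\ref{gauss}) and (\ref{amp}). In the interior case, $b_0=1$ gives (\ref{low}).

In the boundary case use $v(x,t)-v(x^*,t)$. If $|e^S\chi|\le1/4$ at $x_0^*$, then $b_0=1$ again gives (\ref{low}). Otherwise let $y^*=\sqrt\mu(x_0^*-x_0)$. This vector is real, so (\ref{nondeg}) gives $\operatorname{dist}(y^*,\C\zeta)\ge c|y^*|/R$. Hence $|z_j(y^*)|\ge c|y^*|/R$ for some $j\ge2$. For $b_0=z_j$ we get $b(0)=0$ and $|b(y^*)|\ge c|y^*|/R$, which proves (\ref{low}).
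\end{proof}

\begin{lemma}\label{lm:conv}
There are smooth functions $U,V$ on $\R^n\times\R$, $2\pi$-periodic in $t$, such that $PU=VU$ and the following hold. Outside $B$, $U=U_\infty$ and $V=0$. The function $U$ vanishes to infinite order on $E\times\R$, and $|U|\le Ce^\Phi$ in $B\setminus E$. In the boundary case $U$ is odd.
\end{lemma}
\begin{proof}
\emph{Step 1. An outer term.} Choose $\varrho_0<\varrho_1<\varrho_2<\varrho_3$ smaller than the radius of $B$, with $E\subset\{|x|<\varrho_0\}$. Put $\omega_0=\lceil\tau^4\rceil$ and $\sigma=\sqrt{i\omega_0/a}$, so that $\Re\sigma\asymp\tau^2$. Let $J(r)=r^{-\nu}I_\nu(\sigma r)$, where $I_\nu$ is the modified Bessel function, with $\nu=n/2-1$ in the interior case and $\nu=n/2$ in the boundary case. Then $e^{i\omega_0t}U_\infty J(|x|)/J(\varrho_1)$ solves $Pu=0$. By the asymptotics of $I_\nu$,
\[
|J(r)/J(\varrho_1)|\asymp e^{\Re\sigma(r-\varrho_1)}
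\]
on compact subsets of $r>0$. Let $v_0$ be this solution times a radial cutoff, equal to $0$ for $r\le\varrho_0$ and to $1$ for $r\ge(\varrho_0+\varrho_1)/2$.

Put $\Psi=\tau\Phi$ for $|x|\le\varrho_0$, and $\Psi=\max\{\tau\Phi,\Re\sigma(|x|-\varrho_1)\}$ in the rest of $2B$. In the latter region $|\tau\Phi|\le C\tau$ and $s\asymp\tau$. So $\Psi$ is locally Lipschitz with moderate gradient. The function $v_0$ and the functions of Lemma \ref{lm:beam} satisfy the upper bounds of that lemma with $\Psi$ in place of $\tau\Phi$.

\emph{Step 2. An approximate solution that is rarely small.} Fix $k$ such that $|\nabla\Psi|+|\nabla s|\le s^{k-1}$. Cover $\bar B\setminus E$ by nonoverlapping dyadic cubes, called cells, of side comparable to $s^{-k}$. On three quarters of each cell $|U_\infty|\ge cs^{-k}$. At each point of this part, either $v_0$ or the function of Lemma \ref{lm:beam} has modulus at least $s^{-C}e^\Psi$. Half of this bound persists within a distance $s^{-C'}$.

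So we can select a moderate number of these functions per cell, and list them all as $v_0,v_1,\dots$, so that
\[
\max_j|v_j|\ge s^{-C_1}e^\Psi\quad\text{on three quarters of each cell.}
\]
By the support property the family is locally finite off $E$, with moderate overlap. Let $v=\sum c_jv_j$, where the $c_j$ are independent and uniform in the unit disc. For every outcome, all $e^{-\Psi}\pa^\alpha v$ are moderate and all $e^{-\Psi}\pa^\alpha Pv$ are negligible. In particular $|v_t|\le s^{C_2}e^\Psi$.

At a point of the good part of a cell, and at a given time, the probability that $|v|<3s^{-l}e^\Psi$ is at most $9s^{2C_1-2l}$. Apply Markov's inequality to the volume of such points, at $O(s^{C_2+l})$ equally spaced times in $[0,2\pi]$. It follows that the statement
\begin{equation}\label{thick}
\text{for every }t,\quad|v(\cdot,t)|\ge2s^{-l}e^\Psi\ \text{ on at least half of the cell}
\end{equation}
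fails with probability $O(s^{2C_1+C_2-l})$. Fix $l$ so large that this is $O(1/\tau)$ times the volume of the cell. For large $\tau$ we can then choose the $c_j$ so that $|c_0|\ge1/2$ and (\ref{thick}) holds for all cells.

\emph{Step 3. Correction.} The function $s^le^{-\Psi}|v|$ has a moderate local Lipschitz constant. A Whitney partition of unity therefore gives a smooth periodic $\chi(x,t)\in[0,1]$ with moderate derivatives, equal to $1$ where this function is at least $2$, and to $0$ where it is at most $1$. In the boundary case take $\chi$ even. By (\ref{thick}) and Poincar\'e's inequality on the cells,
\begin{equation}\label{poinc}
\int s^{2k}|z|^2dx\le C\int\big(|\nabla z|^2+s^{2k}\chi|z|^2\big)dx
\end{equation}
for every $t$ and every $z\in H^1$ compactly supported in $B\setminus E$.

Exhaust $B\setminus E$ by smooth relatively compact open sets, symmetric in the boundary case. On each, solve
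\begin{equation}\label{corr}
Pw+s^{2k}\chi w=-Pv
\end{equation}
with zero Dirichlet data and period $2\pi$. The period map is a strict contraction in $L^2$, so the solution exists and is unique. It is odd in the boundary case. Let $z=e^{s^c-\Psi}w$, with $c\in(0,1)$ so small that $e^{s^c-\Psi}Pv$ is bounded. Multiply (\ref{corr}) by $e^{2s^c-2\Psi}\bar w$, integrate over a period and take real parts:
\[
\iint\Big(\frac{\Re a}2|\nabla z|^2+s^{2k}\chi|z|^2\Big)\le C\iint\big(s^{2k-2}|z|^2+|z|\big).
\]
Since $s\ge\tau$, (\ref{poinc}) gives $\|z\|_{L^2}\le C$. A weak limit along the exhaustion solves (\ref{corr}) on $B\setminus E$, with the same bound. Interior parabolic estimates, on cylinders of radius comparable to $s^{-k}$, lose only moderate factors. Hence all $e^{-\Psi}\pa^\alpha w$ are negligible for $|x|\le\varrho_3$.

Put $\tilde U=v+w$. On the support of $\chi$ we have $|\tilde U|\ge\frac12s^{-l}e^\Psi$, if $\tau$ is large. Define $\tilde V=-s^{2k}\chi w/\tilde U$ there, and $\tilde V=0$ elsewhere. Then $P\tilde U=\tilde V\tilde U$ for $|x|\le\varrho_3$, $x\notin E$, and all derivatives of $\tilde V$ are negligible. Near $E$, the derivatives of $\tilde U$ are at most moderate multiples of $e^{\tau\Phi}$. As $\delta\le C\operatorname{dist}(\cdot,E)$, both functions extend by zero to smooth functions that are flat on $E\times\R$. For fixed large $\tau$ we also have $|\tilde U|\le C_\tau e^\Phi$.

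\emph{Step 4. Closing up.} In the shell $\varrho_2\le|x|\le\varrho_3$, all $e^{-\Psi}\pa^\alpha(\tilde U-c_0v_0)$ are negligible. So $\tilde U/(c_0v_0)$ is smooth and close to $1$ in a smaller shell. In the boundary case this uses oddness, and the bound on $\pa_n$ where $|x_n|\le\tau^{-2}$.

Thus $e^{-i\omega_0t}\tilde U=U_\infty e^{\phi}$ in that shell, with $\phi$ smooth and periodic, and even in the boundary case. Let $\psi(|x|)$ go from $1$ to $0$ across the shell. Define $U$ as $e^{-i\omega_0t}\tilde U$ inside, $U_\infty e^{\psi\phi}$ in the shell, and $U_\infty$ outside. Define $V$ as $\tilde V-i\omega_0$, $PU/U$ and $0$, respectively. In the boundary case $PU$ is odd, so the quotient is smooth.
\end{proof}

\subsection{Instability of the Controlled System}\label{ss23}
Lemmas \ref{lm:weight} and \ref{lm:conv} together prove the following.

\begin{theorem}\label{thm:zero}
Let $K\ge K_0(n)$, $\eps\in(0,1)$, and let $B$ be a ball centered at $0$. Assume $n\ge3$ in the interior case and $n\ge2$ in the boundary case. There are a compact $E\subset B$ with $|E|\ge(1-\eps)|B|$, and smooth functions $U,V$, $2\pi$-periodic in $t$, such that
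\[
U_t=a\Delta U+VU\quad\text{in }\R^n\times\R,\qquad U=U_\infty,\ V=0\quad\text{outside }B,
\]
and $U$ vanishes to infinite order on $E\times\R$. In the boundary case, $E\subset\{x_n=0\}$ and $U$ is odd.
\end{theorem}

Solutions of the boundary problem are understood by transposition, and are continuous in time with values in $H^{-1}(\Omega)$.

\begin{theorem}\label{thm:control}
Let $K\ge K_0(n)$ and $\eps\in(0,1)$. For the interior problem, let $n\ge3$ and $\Sigma=\Omega$. For the boundary problem, let $n\ge2$ and let $\Sigma$ be a nonempty connected open subset of $\pa\Omega$ contained in a hyperplane. There are a compact $E\subset\Sigma$ with $|E|\ge(1-\eps)|\Sigma|$, a time-periodic $q\in C^\infty(\bar\Omega\times\R;\C)$, a nonzero $z_0\in H_0^1(\Omega)$ and $c>0$ such that
\[
\|u(\cdot,t)\|_{H^{-1}}\ge c\,e^t\Big|\int_\Omega u_0z_0\,dx\Big|,\qquad t\ge0,
\]
for every initial state $u_0\in L^2(\Omega)$ and every control $f\in L^2_{\rm loc}([0,\infty);L^2(E))$. The system is not stabilizable, and it is neither null nor approximately controllable in any time.
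\end{theorem}
\begin{proof}
For the boundary problem, choose coordinates in which $\Omega$ coincides with $\{x_n>0\}$ near each point of $\Sigma$. In both problems, cover all but a small part of $\Sigma$ by finitely many small disjoint closed balls centered on $\Sigma$. Apply Theorem \ref{thm:zero} in each ball, and let $E$ be the union of the resulting sets.

Let $\phi_1>0$ be the first Dirichlet eigenfunction of $\Omega$. Let $\psi$ be a sum of radial cutoffs with disjoint supports, equal to $1$ near the balls and supported close to them. Put $\phi=\psi U_\infty+(1-\psi)\phi_1$. Then $\Delta\phi/\phi$ is smooth on $\bar\Omega$. Near a flat $\Sigma$ this holds because $\phi$ has a smooth odd extension and $\phi/x_n>0$, by Hopf's lemma.

Extend $U$ by $\phi$, and $V$ by $-a\Delta\phi/\phi$, outside the balls. Then $PU=VU$ in $\Omega\times\R$, $U=0$ on $\pa\Omega$, and $U=\nabla U=0$ on $E$. Put
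\[
q(x,t)=V(x,-t)+1,\qquad z(x,t)=e^{-t}U(x,-t).
\]
We have $-z_t=a\Delta z+qz$. The control enters $\frac d{dt}\int uz$ through $\int_Efz$ or $-a\int_Ef\,\pa_\nu z$, and both vanish. Hence
\[
\int_\Omega u(x,t)U(x,-t)\,dx=e^t\int_\Omega u_0(x)U(x,0)\,dx .
\]
The functions $U(\cdot,-t)$ are nonzero and bounded in $H_0^1$. All the assertions follow with $z_0=U(\cdot,0)$.
\end{proof}

\section{Unique Continuation Problem}\label{sec3}
In this section $I$ is an open interval and $B_r=\{|x|<r\}$. We consider functions $u$ with $u,u_t,\nabla u,D^2u\in L^2_{\rm loc}$ and
\begin{equation}\label{ineq}
|Pu|\le M|u| .
\end{equation}
For a smooth real $\varphi(x)$ put $P_\varphi=e^\varphi Pe^{-\varphi}$. The spatial part of $a^{-1}P_\varphi$ is the sum of the symmetric operator $-\Delta-|\nabla\varphi|^2$ and the antisymmetric operator $2\nabla\varphi\cdot\nabla+\Delta\varphi$. Both commute with $\pa_t$. The usual commutator identity therefore gives, for compactly supported $w$,
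\begin{equation}\label{comm}
|a|^{-2}\|P_\varphi w\|^2\ge\iint4D^2\varphi[\nabla w]+\big(4D^2\varphi[\nabla\varphi]-\Delta^2\varphi\big)|w|^2 .
\end{equation}
Following Vessella \cite{ves}, we localize to $[t_1,t_2]\subset I$ by a very flat cutoff. Let $\chi(t)=\exp(-((t-t_1)(t_2-t))^{-4})$ on $(t_1,t_2)$, extended by zero. According to whether $|\chi'|\le\Lambda\chi$ or not, we get
\begin{equation}\label{cut}
|\chi'|\le\Lambda\chi+C\exp(-c\Lambda^{4/5})\qquad\text{for all }\Lambda\ge1 .
\end{equation}

\subsection{The Critical Order of Vanishing}
\begin{theorem}\label{thm:order}
Let $n\ge2$.

(i) If $0<\beta<K-1$, there are smooth time-periodic $U,V$ on $\R^n\times\R$ with $PU=VU$ and $|U|\le C\exp(-|x|^{-\beta})$, such that $U=1$ and $V=0$ outside $B_1$.

(ii) If $\beta>K-1$, and $u$ satisfies (\ref{ineq}) and $|u|\le C\exp(-|x|^{-\beta})$ in $B_\varrho\times I$, then $u=0$ there.
\end{theorem}
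\begin{proof}
(i) Let $r=|x|$ and $\Phi=-r^{-\beta}$. Then
\[
\M_0(D^2\Phi)=\beta r^{-\beta-2}\,\frac{K-1-\beta}{K+1}>0 .
\]
Let $\mu$ be half of this, $p=\nabla\Phi$ and $A=D^2\Phi-\mu I$. The inequality in (\ref{w3}) holds for $|x|\le c|x_0|$. So $\Phi$ is a weight for $E=\{0\}$, with $\delta=r/\sqrt{1+r^2}$ and $\gamma=\beta/20$. Apply Lemma \ref{lm:conv}.

(ii) Fix $b\in(K-1,\beta)$, and let $\varphi=\tau r^{-b}$ and $g=|\varphi'|/r$. For $w$ compactly supported in $(B_\varrho\setminus\{0\})\times I$ put
\[
X=\iint g\big(|w_r|^2+\varphi'^2|w|^2\big),\qquad X_\perp=\iint g\big(|\nabla w|^2-|w_r|^2\big).
\]
Note that $r|\varphi'|\ge c\tau$. As $\tau\to\infty$, (\ref{comm}) gives
\[
(b+1-o(1))X\le X_\perp+C\|P_\varphi w\|^2 .
\]
The real part of $\iint g\bar wP_\varphi w$ gives
\[
X_\perp\le\iint g\big(\varphi'^2|w|^2-|w_r|^2+2|\kappa\varphi'||w||w_r|\big)+o(1)X+C\|P_\varphi w\|^2 .
\]
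The quadratic form in $(|\varphi'w|,|w_r|)$ has eigenvalues $\pm K$, so the integral is at most $KX$. Since $b+1>K$ and $g\varphi'^2\ge c\varphi^3$, we obtain $\|\varphi^{3/2}w\|\le C\|P_\varphi w\|$ for large $\tau$.

Apply this to $w=e^\varphi\chi(t)\psi(x)u$, where $\psi\in C_c^\infty(B_\varrho)$ equals $1$ on $B_{r_1}$. A cutoff at the origin can be removed by Caccioppoli's inequality, because $b<\beta$. Use (\ref{cut}) with $\Lambda=\varphi^{4/3}$. The terms $(M+\varphi^{4/3})|w|$ are absorbed, and $\exp(\varphi-c\varphi^{16/15})$ is bounded. Hence
\[
\|e^\varphi\chi u\|_{L^2(B_{r_1}\times I)}\le C\exp(\tau r_1^{-b}).
\]
Letting $\tau\to\infty$ gives $\chi u=0$ in $B_{r_1}$. Here $r_1<\varrho$ and $t_1,t_2$ are arbitrary.
\end{proof}

\subsection{Controllability in the Plane}
By Theorem \ref{thm:order}(i), the usual passage from sets of positive measure to strong unique continuation is not available. We use instead a Carleman weight adapted to the set.

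\begin{lemma}\label{lm:plane}
Let $n=2$. There are $\eta_0,N_0,C>0$, depending only on $a$, with the following property. If $|B_5\setminus E|\le\eta_0$ and $N\ge N_0$, there is a smooth $\phi$ on $\mathcal O=\{1/2<|x|<4\}$, with $|\phi+|x|^{1/2}|\le10^{-3}$, such that
\[
N^{3/2}\|e^{N\phi}v\|\le C\|e^{N\phi}Pv\|
\]
for all $v$ that are compactly supported in $\mathcal O\times\R$, have $v,v_t,D^2v\in L^2$, and vanish a.e.\ on $E\times\R$.
\end{lemma}
\begin{proof}
We choose in turn $\sigma$ small, $\epsilon\ll\sigma$, $\eta_0$ small and $N_0$ large. The constants $C,c$ depend only on $a$. Put $\Lambda=\sigma^{-3}$ and $\ell=N^{-2/3}$. Consider the squares $Q$ of a grid of side $\ell$ that meet $\mathcal O$. Let $F$ be the union of those with $|2Q\setminus E|>\sigma^2\ell^2$. Then $|F|\le C\eta_0/\sigma^2$.

\emph{The weight.} Let $\Lambda_1$ be a large multiple of $\Lambda$. By the theorems of Brenier and McCann \cite[Ch.~2 and 4]{vil}, there is a convex $\psi_0$ on $\R^2$ whose gradient takes values in the centered closed disc of area $\Lambda_1^2|F|$, with $\det D^2\psi_0=\Lambda_1^2$ a.e.\ on $F$. (Take $\psi_0=0$ if $F$ is empty.) So $\Delta\psi_0\ge2\Lambda_11_F$ as measures, and $|\nabla\psi_0|\le\epsilon$ if $\eta_0$ is small.

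Convolve $\psi_0$ with the normalized kernel $\exp(-\sqrt{1+|x|^2/\ell^2})$, and subtract the value at $0$. The result $\psi$ is convex and satisfies
\begin{gather*}
|\nabla\psi|\le\epsilon,\qquad|\Delta^2\psi|\le C\epsilon N^2,\qquad|D^2\psi|\ge\Lambda\ \text{ on }F,\\
D^2\psi(x)\le e^{|x-y|/\ell}D^2\psi(y)\quad\text{for all }x,y .
\end{gather*}
Put $\phi=-|x|^{1/2}+\psi$, $\varphi=N\phi$, $w=e^\varphi v$, and
\[
\mathcal E=|w|^2+N^{-2}|\nabla w|^2,\qquad\mathcal G=D^2\psi[\nabla\phi]\,|w|^2+N^{-2}D^2\psi[\nabla w]\ge0 .
\]
The function $-|x|^{1/2}$ is strictly convex in the radial direction. So (\ref{comm}) gives
\begin{equation}\label{main2}
\iint(\mathcal E+\mathcal G)\le CN^{-2}\|\pa_\perp w\|^2+CN^{-3}\|P_\varphi w\|^2,
\end{equation}
where $\pa_\perp$ is the unit angular derivative.

Fix $Q$ with center $x_Q$, and rotate coordinates so that $p=\nabla\phi(x_Q)$ points along the first axis. On $2Q$ we have $|\nabla\phi-p|\le C(\epsilon+\ell)$ and $|\pa_\perp w|\le|\pa_2w|+C(\epsilon+\ell)|\nabla w|$. It suffices to prove
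\begin{equation}\label{cell}
N^{-2}\iint_Q|\pa_2w|^2\le C\sigma\iint_{2Q}(\mathcal E+\mathcal G)+CN^{-3}\iint_{2Q}|P_\varphi w|^2,
\end{equation}
where all time integrals are over $\R$. Indeed, we then sum over $Q$ and absorb in (\ref{main2}).

\emph{First case: $|D^2\psi(x_Q)|\ge\Lambda$.} Then $D^2\psi\ge c\Lambda\,\nu\otimes\nu$ on $2Q$, for a unit vector $\nu$. If $|\nu_1|\le\sigma$, then $N^{-2}|\pa_2w|^2\le C\mathcal G/\Lambda+C\sigma^2\mathcal E$. If $|\nu_1|>\sigma$, then $|\nu\cdot\nabla\phi|\ge c\sigma$, so $|w|^2\le C\sigma\mathcal G$ on $2Q$. Now (\ref{cell}) follows from Caccioppoli's inequality
\[
N^{-2}\iint_Q|\nabla w|^2\le C\iint_{2Q}\big(|w|^2+N^{-4}|P_\varphi w|^2\big).
\]

\emph{Second case: $|D^2\psi(x_Q)|<\Lambda$.} Then $|2Q\setminus E|\le\sigma^2\ell^2$, and $|D^2\phi|\le C\Lambda$ on $2Q$. Let $\varphi_1$ be the affine function tangent to $\varphi$ at $x_Q$. Since $N\ell^2\to0$, on $2Q$ we have $|\varphi-\varphi_1|\le1$ and $|\nabla(\varphi-\varphi_1)|\le\sigma N$. Let $w_1$ be $e^{\varphi_1}v$ times a cutoff that equals $1$ on $Q$ and is supported in $2Q$.

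At time frequency $\omega$, the symbol of $a^{-1}P_{\varphi_1}$ is
\[
\pi(\xi)=|\xi|^2-N^2|p|^2+2iN|p|\xi_1+i\omega/a .
\]
The map $\pi:\R^2\to\C$ is at most two-to-one, with Jacobian $4N|p||\xi_2|$. Put $d=1+\ell|\pi|/N$. The real part of $a\pi$ shows that $|\xi|^2\le CN^2d$, uniformly in $\omega$. Therefore
\[
\int\Big(\frac{|\xi_2|}{Nd}\Big)^4d\xi\le C\int\frac{|\xi_2|}N\,d^{-5/2}\,d\xi\le\frac C{N^2}\int_{\R^2}\Big(1+\frac{\ell|z|}N\Big)^{-5/2}dz\le C\ell^{-2}.
\]
Let $\tilde w_1$ be the Fourier transform of $w_1$ in $t$, and $\hat w_1$ its full transform. The Hausdorff--Young and H\"older inequalities give
\[
N^{-1}\|\pa_2\tilde w_1(\cdot,\omega)\|_{L^4}\le C\ell^{-1/2}\|d\,\hat w_1(\cdot,\omega)\|_{L^2}.
\]
The function on the left vanishes a.e.\ outside $2Q\setminus E$, a set of measure at most $\sigma^2\ell^2$. H\"older's inequality and Plancherel's theorem give
\[
N^{-2}\|\pa_2w_1\|^2\le C\sigma\big(\|w_1\|^2+\ell^2N^{-2}\|P_{\varphi_1}w_1\|^2\big).
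\]
Finally $|P_{\varphi_1}w_1|\le C|P_\varphi w|+CN\ell^{-1}\mathcal E^{1/2}$ and $\ell^2\le1/N$. This proves (\ref{cell}).
\end{proof}

\begin{theorem}\label{thm:plane}
Let $n\le2$, $\Re a>0$, and let $E\subset\Omega$ have positive measure. If $u$ satisfies (\ref{ineq}) in $\Omega\times I$ and vanishes a.e.\ on $E\times I$, then $u=0$. Consequently, for every bounded $q$, the interior problem is approximately controllable in $L^2(\Omega)$ in every positive time.
\end{theorem}
\begin{proof}
The case $n=1$ follows from the local argument for $n=2$ by adding a variable. Let $0$ be a density point of $E$.

Suppose first that $|B_5\setminus E|\le\eta_0$. Let $v$ have compact support in $t$, vanish on $E\times\R$, and satisfy $|Pv|\le N^{4/3}|v|+f$ in $B_4\times\R$. Put $m(r)=\|v\|_{L^2(B_r\times\R)}$. Apply Lemma \ref{lm:plane} to $v$ times a radial cutoff, equal to $1$ on $[0.99,3.9]$ and supported in $[0.98,3.95]$. We have $\sqrt2-\sqrt{0.98}<0.425$ and $\sqrt{3.9}-\sqrt2>0.56$. After increasing $N_0$, Caccioppoli's inequality gives
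\begin{equation}\label{three}
m(2)\le e^{0.43N}\big(m(1)+\|f\|\big)+e^{-0.55N}m(4),\qquad N\ge N_0 .
\end{equation}
For all $N\ge1$, the inequalities of H\"older, Sobolev and Caccioppoli also give
\begin{equation}\label{last}
m(1)\le C|B_1\setminus E|^{1/4}\big(N^{2/3}m(2)+\|f\|\big).
\end{equation}

Now take $v=\chi(t)u$ on a small ball $B_{r_0}$. By (\ref{cut}), for large $\tau$,
\[
|Pv|\le\tau^{4/3}|v|+f,\qquad\|f\|\le C\exp(-c\tau^{16/15}).
\]
Put $r_j=2^{-j}r_0$, $N_j=0.9^j\tau$ and $X_j=e^{-4.5N_j}m(r_j)$. Let $J$ be the first index with $N_J<N_0$. Since $r_j^2\tau^{4/3}\le N_j^{4/3}$, we can rescale (\ref{three}) parabolically. For $N_0$ large and $r_0$ small, this gives
\[
X_j\le\tfrac14(X_{j+1}+X_{j-1})+\|f\|,\qquad1\le j<J .
\]
Next, $N_{J-1}\le N_0/0.9$, and $0$ is a density point. So for a smaller $r_0$, independent of $\tau$, (\ref{last}) gives $X_J\le\frac14X_{J-1}+\|f\|$. Taking the maximum over $1\le j\le J$, we find $X_1\le X_0+2\|f\|$. Hence
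\[
m(r_0/2)\le e^{-0.45\tau}m(r_0)+2e^{4.5\tau}\|f\|\longrightarrow0\qquad(\tau\to\infty).
\]
Thus $u=0$ in $B_{r_0/2}\times(t_1,t_2)$. Theorem \ref{thm:order}(ii), applied along chains of balls on which $u$ is bounded by interior regularity, gives $u=0$ in $\Omega\times(t_1,t_2)$.

For the last assertion, let $z_T\in L^2$ annihilate all states reachable from $0$ at time $T$. The Dirichlet solution of $-z_t=a\Delta z+qz$, $z(T)=z_T$, then vanishes on $E\times(0,T)$. Reversing time and applying the first assertion gives $z_T=0$.
\end{proof}

\section{Remarks}
The constant $K_0(n)$ obtained here is very large. Strong unique continuation fails for every $K>1$, but for $1<K<K_0(n)$ we do not know whether the examples of Theorem \ref{thm:control} exist. The endpoint $\beta=K-1$ in Theorem \ref{thm:order} is not decided, and curved parts of the boundary are not treated. In the plane we have proved approximate controllability only. It would be interesting to obtain null controllability from a quantitative form of Lemma \ref{lm:plane}.

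\end{document}
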